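# The complexity of the multilevel trust region subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *multilevel trust region subproblem* (MTRS), a minimizer and a maximizer take turns choosing $k$ points from Euclidean balls. The minimizer starts, and the payoff is one quadratic function of all the choices. For $k\le2$, duality determines the sign of the value in polynomial time. We prove that, for every fixed $k\ge3$, deciding whether the value is negative is complete for level $k-2$ of the real polynomial hierarchy. The gap version is complete for level $k-2$ of the ordinary polynomial hierarchy, even at inverse polynomial accuracy. In this sense, the implicit convexity of trust region problems removes exactly two levels. The exact classification also holds for two-sided indefinite constraints, under a constraint qualification and a regular pencil assumption. Our main tool expresses any finite maximum of quadratics, on a ball, as the exact value of a two-level game of polynomial size. For convex payoffs, we show that four levels can be approximated to any precision in polynomial time, while the gap problem is coNP-complete for each fixed $k\ge5$. Finally, for fixed $k$ and fixed additive accuracy, a randomized algorithm approximates any normalized MTRS in $n$ variables with $O(\log n)$ matrix-vector products.

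## 1 Introduction

We study a sequential game, the *multilevel generalized trust region subproblem*:

$$
\text{(MGTRS)}\qquad p^*:=\inf_{x_1\in X_1}\ \sup_{x_2\in X_2}\ \inf_{x_3\in X_3}\cdots\ q(x_1,\dots,x_k). \tag{1.1}
$$

The $k$ operators alternate, and the payoff $q$ has degree at most two. Each $X_i$ is a nonempty set given by one interval bounded quadratic constraint,

$$
X_i=\{x\in\mathbb R^{n_i}:\ \ell_i\le g_i(x):=x^TB_ix-2b_i^Tx\le u_i\}.
$$

When every $X_i$ is a unit ball, we call (1.1) the *multilevel trust region subproblem* (MTRS). Throughout, $k$ is fixed and the dimensions are part of the input.

For $k=1$, these are the trust region subproblem (TRS) and its generalization (GTRS). Pong and Wolkowicz [19] prove strong duality for the GTRS and place it on the boundary between convex and nonconvex programming. Their duality theorem was completed in [24]. Linear time approximation algorithms appear in [13] for the TRS and in [23] for the regular GTRS. Tractability also survives the addition of constraints: quadratic programs with a fixed number of quadratic constraints, one of them ellipsoidal, can be solved to any precision in polynomial time [1, 6, 11]. Thus the MTRS would be tractable for every fixed $k$ if all the players minimized.

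Alternation arises when decisions and bounded disturbances follow one another, as in minimax control [5, 25] and adjustable robust optimization [3]. Two levels with a convex payoff give a semidefinite program; see, e.g., [8]. Hardness results for multilevel linear programs, from [14] to [22], use a number of constraints that grows with the instance. The recent work [4] on quadratic min-max problems concerns approximate stationary points. To our knowledge, the complexity of (1.1) with a fixed number $k\ge3$ of constraints has not been determined.

In this paper we determine it. Table 1 summarizes the results. The *exact problem* asks whether $p^*<0$. The *gap problem* asks the same question under the promise $|p^*|\ge\epsilon$.

**Table 1** Complexity of MTRS for fixed $k$

| Payoff | Levels | Exact problem | Gap problem |
|---|---|---|---|
| general | $k\le2$ | P | P |
| general | $k\ge3$ | $\Sigma_{k-2}\mathbb R$-complete | $\Sigma^p_{k-2}$-complete |
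| convex | $k=3,4$ | not determined here | P |
| convex | $k\ge5$ | $\forall\mathbb R$-complete | coNP-complete |

In particular, min-max-min over three balls is as hard as solving an arbitrary system of real polynomial equations. The first row is a simple consequence of known duality results. The hardness results rest on the identity

$$
\max_{1\le j\le m}f_j(x)=\max_{\|y\|\le1}\ \min_{\|z\|\le1}\ h(x,y,z),\qquad \|x\|\le\rho. \tag{1.2}
$$

Here the $f_j$ are arbitrary quadratics, and $h$ is a single quadratic that we construct in polynomial time. Its multiplier has $m$ distinguished values, and a *hard case* direction at each of them allows the maximizer to select the corresponding $f_j$.

The gap problems remain hard at accuracy $1/n$, where $n$ is the number of variables. In contrast, we show that deflation gives a factorization free algorithm at every fixed accuracy. Its running time is nearly linear in the input size.

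### 1.1 Outline

Section 2 treats two levels and proves (1.2). Section 3 establishes Table 1. The approximation algorithm is in Sect. 4, and Sect. 5 concludes. A normal form for real sentences is proved in the Appendix.

### 1.2 Notation

A *quadratic* is a polynomial of degree at most two. We write it as $f(x)=\hat x^TF\hat x$, where $\hat x=(1,x)$ and $F$ is symmetric, and let $\|f\|$ be the spectral norm of $F$. We set $\lambda_\pm=\max\{\pm\lambda,0\}$. The standard simplex in $\mathbb R^m$ is $\Delta_m$, and $\mathrm i=\sqrt{-1}$.

The class $\Sigma_r^p$ is level $r$ of the polynomial hierarchy, so $\Sigma_1^p=\mathrm{NP}$. The class $\Sigma_r\mathbb R$ consists of the problems reducible to the truth of real first-order sentences with $r$ alternating quantifier blocks, the first existential; see [21]. Thus $\Sigma_1\mathbb R=\exists\mathbb R$, whose complementary class is $\forall\mathbb R$.

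In complexity statements, all data, including $\epsilon$, are rational and written in binary. Reductions are polynomial time many-one reductions. A promise problem belongs to a class if some language in that class agrees with it on the promised instances. We call the gap problem *strongly hard* for a class if it is hard even when $\|q\|\le1$ and $\epsilon=1/n$.

## 2 Properties of two levels

### 2.1 Duality and polynomial solvability

We use the following form of [19, Theorem 2.2]. The dual feasibility hypothesis made there follows from boundedness, by [24].

**Theorem 2.1** ([19, 24]) *Let $f,g$ be quadratics with quadratic parts $x^TAx$ and $x^TBx$, and let $X=\{x:\ell\le g(x)\le u\}$, where $\ell\le u$. Suppose that $B\ne0$, $\inf g<u$ and $\sup g>\ell$. Put*

$$
d(\lambda)=\inf_x\,\{f(x)-\lambda g(x)\}+\ell\lambda_+-u\lambda_-.
$$

(i) *If $f$ is bounded below on $X$, then $\inf_Xf=\max_\lambda d(\lambda)$.*

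(ii) *If $A-\lambda B\succ0$ for some $\lambda$, then $\inf_Xf=\sup\{d(\lambda):A-\lambda B\succ0\}$.*

Let $A_i$ be the diagonal block of the matrix of $q$ corresponding to $x_i$.

**Assumption 2.1**

1. At the last two levels, $B_i\ne0$, $\inf g_i<u_i$ and $\sup g_i>\ell_i$.
2. The innermost pencil is regular: $(-1)^{k-1}A_k-\hat\mu B_k\succ0$ for some $\hat\mu$.

Every MTRS satisfies this assumption. Let $v(x_1,\dots,x_{k-2})$ denote the value of the last two levels of (1.1).

**Proposition 2.1** *Suppose that $k\ge2$ and Assumption 2.1 holds. Given real $x_1,\dots,x_{k-2}$ and $t_0$, the sign of $v-t_0$ can be found with polynomially many arithmetic operations and comparisons. For rational input, it can be found in polynomial time.*

*Proof* Negating $q$ if necessary, write

$$
v=\sup_{y\in X_{k-1}}\inf_{z\in X_k}\ \{z^TAz-2a(y)^Tz+c(y)\}.
$$

By Theorem 2.1(ii), the inner infimum is the supremum, over $\mu$ with $A-\mu B_k\succ0$, of

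$$
q_\mu(y)=c(y)-(a(y)-\mu b_k)^T(A-\mu B_k)^{-1}(a(y)-\mu b_k)+\ell_k\mu_+-u_k\mu_-.
$$

This is a quadratic in $y$. By Theorem 2.1(i) and weak duality, $v\le t$ if and only if, for every such $\mu$, there is a $\lambda$ for which

$$
t-q_\mu(y)-\lambda g_{k-1}(y)+\ell_{k-1}\lambda_+-u_{k-1}\lambda_-
$$

has a positive semidefinite matrix. Multiply this matrix by $\det(A-\mu B_k)>0$. For each sign pattern of $(\lambda,\mu)$, its entries become polynomials in $(t,\lambda,\mu)$ of degree $O(n)$.

A symmetric matrix $M$ is positive semidefinite, respectively definite, exactly when the coefficients of $\det(sI+M)$ are nonnegative, respectively positive. In our case these coefficients can be computed by interpolation. Hence both "$v\le t_0$" and "$v\le t$ for some $t<t_0$" are sentences in at most three variables, with polynomially many polynomials of polynomial degree. Such sentences are decidable in polynomial time in both the real arithmetic and the bit model [20]. □

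This proves the first row of Table 1. For $k=1$, one inserts a dummy outer level.

### 2.2 Representing a maximum of quadratics

We first construct a rational function that interpolates $m$ given numbers and never exceeds the largest of them.

**Lemma 2.1** *There are numbers $c_{jl}\in\mathbb Q(\mathrm i)$, $1\le j,l\le m$, bounded by an absolute constant and computable in time polynomial in $m$, with the following property. Let $t_1,\dots,t_m\in[-T,T]$, $C=55mT$, and*

$$
S(\mu)=-C+\sum_{j,l=1}^m(t_j+C)\operatorname{Re}\frac{c_{jl}}{1-\mathrm i(\mu-l)}.
$$

*Then $S(j)=t_j$ for every $j$, and $S(\mu)\le\max_jt_j$ for every real $\mu$.*

*Proof* Define

$$
\Pi(\mu)=\prod_{l=1}^m\frac{(\mu-l)^2}{(\mu-l)^2+1},\qquad
\phi_j(\mu)=\omega_j\Pi(\mu)\left(\frac1{(\mu-j)^2}-\frac{\gamma_j}{\mu-j}\right),
$$

where

$$
\omega_j=\prod_{l\ne j}\left(1+\frac1{(j-l)^2}\right),\qquad
\gamma_j=\sum_{l\ne j}\frac2{(j-l)((j-l)^2+1)}.
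$$

We have $\omega_j\le e^{\pi^2/3}<27$ and $|\gamma_j|\le2$.

At $\mu=j$, the function $\Pi(\mu)/(\mu-j)^2$ has value $1/\omega_j$ and logarithmic derivative $\gamma_j$. Thus $\phi_j(j)=1$ and $\phi_j'(j)=0$, while $\phi_j$ vanishes to second order at the other nodes. Over the denominator of $\Pi$, the function $\Pi+\sum_j\phi_j-1$ has a numerator of degree less than $2m$ with $m$ double zeros. Therefore

$$
\Pi+\sum_j\phi_j=1. \tag{2.1}
$$

Moreover, $s^2-\gamma_js\ge-1$ for real $s$, so $\phi_j\ge-27\Pi$ on the real line.

Put $S=-C+\sum_j(t_j+C)\phi_j$ and $t^*=\max_jt_j$. Then $S(j)=t_j$, and (2.1) gives

$$
t^*-S=\sum_j(t^*-t_j)\phi_j+(t^*+C)\Pi\ge(-54mT-T+C)\Pi\ge0.
$$

Finally, $\phi_j$ is real, vanishes at infinity, and has at most simple poles, located at the points $l\pm\mathrm i$. Its partial fraction expansion gives the stated form of $S$, with $c_{jl}=-2\mathrm i\operatorname{Res}_{l-\mathrm i}\phi_j$. At $l-\mathrm i$, the $l$th factor of $\Pi$ has a residue of modulus $1/2$. The factor with index $l-d$, $d\ne0$, equals $1-1/(d(d-2\mathrm i))$ and has modulus at most $1+d^{-2}$. Hence $|c_{jl}|\le3\cdot27^2$. These formulas can be evaluated in polynomial time. □

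We now realize $S$ as the saddle value of a Lagrangian.

**Theorem 2.2** *Let $f_1,\dots,f_m$ be rational quadratics on $\mathbb R^n$. Let $\rho,M$ be positive integers with $\|f_j\|\le M$. One can construct in polynomial time a rational quadratic $h(x,y,z)$, with $y,z\in\mathbb R^{m(2n+3)}$, such that:*

(i) *identity (1.2) holds, and its maximum over $y$ is attained on the unit sphere;*

(ii) *$h-2\|z\|^2$ is convex in $z$;*

(iii) *$\|h\|$ is bounded by a polynomial in $m,n,\rho,M$.*

*Proof* Let $\|x\|\le\rho$. Apply Lemma 2.1 with $t_j=f_j(x)$ and $T=M(1+\rho^2)$. This gives

$$
S(x,\mu)=-C+\sum_{l=1}^m\operatorname{Re}\frac{\hat x^TG_l\hat x}{1-\mathrm i(\mu-l)},
$$

where $G_l$ is the complex symmetric matrix of $\sum_jc_{jl}(f_j+C)$. Each numerator is a sum of $n+1$ products $\hat x_a(G_l\hat x)_a$. The identity

$$
ab=\left(\frac{a+b}2\right)^2+\left(\frac{\mathrm i(a-b)}2\right)^2
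$$

expresses it as a sum of $2n+2$ squares $(\alpha(x)+\mathrm i\beta(x))^2$, with $\alpha,\beta$ rational affine functions.

Set $\kappa=m+1$. For a pair of scalar variables $(y_\nu,z_\nu)$, use the coordinates

$$
\delta=\kappa(z_\nu-y_\nu),\qquad \sigma=\frac{z_\nu+y_\nu}{2\kappa},\qquad\text{so that}\quad 2\delta\sigma=z_\nu^2-y_\nu^2.
$$

For every square belonging to the index $l$, introduce a new pair and the *main block*

$$
\delta^2-2l\delta\sigma-\sigma^2+2\beta(x)\delta+2\alpha(x)\sigma.
$$

For every $l$, introduce one more pair and the *slack block* $\delta^2-2l\delta\sigma$. Let $h_0$ be $-C$ plus the sum of all the blocks. In each block, the coefficient of $z_\nu^2$ is at least $\kappa^2-m-1\ge2$.

For $\mu\ge0$, consider

$$
L_\mu=h_0+\mu(\|z\|^2-\|y\|^2).
$$

This function separates over the blocks. In each block, the term $-2l\delta\sigma$ becomes $2d\delta\sigma$, where $d=\mu-l$.

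A main block of $L_\mu$ has the matrix $\left[\begin{smallmatrix}1&d\\ d&-1\end{smallmatrix}\right]$ in $(\delta,\sigma)$. The determinant is negative and the coefficient of $z_\nu^2$ is positive. Hence the unconstrained minimum over $z_\nu$ is strictly concave in $y_\nu$, and its maximum is the stationary value of the block. Since the square of the matrix is $(1+d^2)I$, this value is

$$
\frac{\alpha^2-\beta^2-2d\alpha\beta}{1+d^2}=\operatorname{Re}\frac{(\alpha+\mathrm i\beta)^2}{1-\mathrm id}.
$$

The stationary point satisfies $\delta^2+\sigma^2\le\alpha^2+\beta^2$, and therefore $|y_\nu|\le2\kappa|\alpha+\mathrm i\beta|$. We can thus choose a polynomially bounded integer $R\ge1$ that bounds the norm of the vector of these maximizers, for all $\mu\ge0$ and $\|x\|\le\rho$.

The minimum of a slack block of $L_\mu$ over $z_\nu$ is at most zero, as one may take $z_\nu=y_\nu$. It equals zero if $y_\nu=0$ or if $\mu=l$. Summing over the blocks, we obtain

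$$
\min_zL_\mu(x,y,z)\le S(x,\mu)\quad\text{for all }y. \tag{2.2}
$$

Let $\|y\|\le R$. Minimizing $h_0$ over $\|z\|\le R$ is a strictly feasible convex program, so it has a multiplier $\mu\ge0$. By (2.2) and Lemma 2.1,

$$
\min_{\|z\|\le R}h_0=\min_z\{h_0+\mu(\|z\|^2-R^2)\}\le\min_zL_\mu\le\max_jf_j(x).
$$

Conversely, fix $j$. In the main blocks, choose the maximizers for $\mu=j$. In the slack blocks with $l\ne j$, take $y_\nu=0$. Use the remaining coordinate to step to the boundary $\|y\|=R$. Equality then holds in (2.2) for $\mu=j$. Hence, for every $\|z\|\le R$,

$$
h_0(x,y,z)\ge L_j(x,y,z)\ge S(x,j)=f_j(x).
$$

Thus $h(x,y,z)=h_0(x,Ry,Rz)$ satisfies (i) and (ii). The running time and (iii) follow from the explicit formulas. □

*Remark 2.1* The slack blocks sum to $\kappa^2\|z-y\|^2+y^TDy-z^TDz$, with $D=\operatorname{diag}(1,\dots,m)$. Minimizing this over a ball tests whether $y$ is a stationary point of a TRS, in the manner of a regularized gap function [10]. The step to the boundary is the familiar treatment of the hard case; see [19, Sect. 2.2.2].

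## 3 Complexity of MTRS

### 3.1 General payoffs

Put $r=k-2\ge1$. Consider an alternating game whose last player minimizes,

$$
W=\operatorname*{opt}_{\|x_1\|\le\rho_1}\cdots\min_{\|x_r\|\le\rho_r}\ \max_{1\le j\le m}f_j(x_1,\dots,x_r), \tag{3.1}
$$

where the $f_j$ are quadratics and the radii are integers. Rescale the balls, apply Theorem 2.2, and negate the payoff if $r$ is even. This produces a $k$-level MTRS with

$$
p^*=(-1)^{r-1}W. \tag{3.2}
$$

For the exact problem we need a normal form of the kind introduced by Schaefer and Štefankovič [21]. The Appendix proves the version that we use.

**Lemma 3.1** *Fix $r\ge1$ and a problem in $\Sigma_r\mathbb R$. From an instance, one can compute in polynomial time an integer $T\ge1$ and a straight-line program for a polynomial $\Psi(w_1,\dots,w_r)$, using $+,-,\times$ and rational constants, with two properties:*

(i) *all intermediate values have modulus at most $T$ when every $\|w_i\|\le1$;*

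(ii) *$\min_{\|w_1\|\le1}\max_{\|w_2\|\le1}\cdots\Psi$ is negative for yes-instances and positive for no-instances.*

**Theorem 3.1** *Fix $k\ge3$.*

(i) *The exact problem for MTRS is $\Sigma_{k-2}\mathbb R$-complete. The same holds for MGTRS under Assumption 2.1.*

(ii) *The gap problem for MTRS belongs to $\Sigma^p_{k-2}$ and is strongly hard for this class.*

*Proof* (i) Whether or not the extrema are attained, $p^*<0$ is equivalent to

$$
\exists t<0\ \ \exists x_1\in X_1\ \forall x_2\in X_2\cdots:\quad v(x_1,\dots,x_r)\le t.
$$

By Proposition 2.1, the last predicate is decided in polynomial time by a real machine with rational constants. The real Cook–Levin construction [7] gives existential formulas of polynomial size for this predicate and for its negation. The additional variables can therefore be absorbed into the last quantifier block. This proves membership.

For hardness, take $\Psi$ from Lemma 3.1. In the game with payoff $\Psi'=(-1)^{r-1}\Psi$, let the last player minimize. Write the program for $\Psi'$ as $s_j=E_j(w,s_1,\dots,s_{j-1})$, $1\le j\le J$. Each $E_j$ is a constant, or the sum, difference or product of two coordinates.

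Let the last player choose $(w_r,s)$ in the ball of radius $R=JT+1$. Use the payoff $s_J+(3R)^Je$, where

$$
e=\max\Big\{\|w_r\|^2-1,\ \max_j|s_j-E_j(w,s)|\Big\}\ge0.
$$

This payoff is a maximum of $2J+1$ quadratics. It equals $\Psi'$ when $\|w_r\|\le1$ and $s$ contains the correct intermediate values.

For any other choice, let $\bar w_r$ be the projection of $w_r$ onto the unit ball. Then $\|w_r-\bar w_r\|\le e$. Compare $s$ with the correct values at $(w_1,\dots,w_{r-1},\bar w_r)$. The error at each step is at most $e$ plus $2R$ times the largest previous error. The final error is thus at most $(3R)^Je$, so the payoff is at least $\Psi'(w_1,\dots,w_{r-1},\bar w_r)$.

The last minimum is therefore unchanged, and we have a game of the form (3.1). By (3.2), the resulting MTRS has the value in Lemma 3.1(ii).

(ii) On the product of the balls, $q$ is Lipschitz with constant $2\sqrt{k+1}\,\|q\|$. Restrict the first $r$ players to rational grid points in their balls. Rounding coordinates toward zero shows that polynomially many bits suffice to change the value by less than $\epsilon$. Under the promise, the sign is unchanged. The predicate $v<0$ is in P by Proposition 2.1, which proves membership.

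For hardness, take a quantified 3-CNF formula in $N$ variables with $r$ blocks, the last existential. Deciding its truth is $\Sigma_r^p$-complete for odd $r$ and $\Pi_r^p$-complete for even $r$ [26].

Associate a real variable $\xi_a$ with each Boolean variable. The minimizer chooses the existential blocks and the maximizer the universal ones. The last player also chooses $s\in\mathbb R^N$. All radii are $2N$. In (3.1), use the quadratics

$$
1-\xi_a^2\quad(a\text{ existential}),\qquad 1-s_a^2,\quad-\xi_as_a\quad(\text{all }a),
$$

together with $-1-L_1-L_2-L_3$ for each clause. Here $L_i$ is $s_a$ or $-s_a$, according to the corresponding literal.

Read nonnegative numbers as true and negative numbers as false. If the formula is true, the minimizer follows a winning strategy using the values $\pm1$ and takes $s$ to be the sign vector of $\xi$. Thus $W\le0$.

If the formula is false, the maximizer follows a winning strategy using $\pm1$. Suppose that all the quadratics are at most $1/4$. Then $|\xi_a|,|s_a|\ge\sqrt3/2$, and $s_a$ has the sign of $\xi_a$. A falsified clause has value at least $3\sqrt3/2-1>1/4$, a contradiction. Thus $W\ge1/4$.

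Subtract $1/8$ from every quadratic and apply (3.2). By Theorem 2.2(iii), the payoff has polynomially bounded norm. After normalization the gap is inverse polynomial, and adding unused variables makes it at least $1/n$. □

### 3.2 Convex payoffs

Suppose now that $q$ is jointly convex. Maximization and partial minimization over a ball preserve convexity, so all the intermediate value functions are convex.

We use Bienstock's theorem [6, Theorem 1.3]. It applies to a feasible quadratic program with a fixed number of quadratic inequalities, one of them strictly convex. In time polynomial in the input size and $\log(1/\delta)$, it finds a point that violates each constraint by at most $\delta$ and whose objective value is at most $\delta$ worse than optimal.

**Theorem 3.2** *Consider MTRS with a jointly convex payoff.*

(i) *If $k\le4$, then $p^*$ can be computed within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

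(ii) *For each fixed $k\ge5$, the exact problem is $\forall\mathbb R$-complete. The gap problem belongs to coNP and is strongly coNP-hard.*

*Proof* (i) We may assume that $k=4$. Fix a rational $x_1$, and let $F(x_1)$ be the value of the other three levels.

As in [9], shift the payoff to $\tilde q=q+\lambda_{\max}(A_4)(1-\|x_4\|^2)$. This function is concave in $x_4$, dominates $q$ on the ball, and agrees with it on the sphere. It is affine along a leading eigenvector of $A_4$, so it has a maximizer on the sphere. Hence the shift preserves the last maximum. A rational upper estimate of the eigenvalue preserves concavity and changes the value by at most the error of the estimate.

The minimax theorem now allows us to interchange the last two levels. Write

$$
\tilde q=x_3^TA_3x_3+2c(x_2,x_4)^Tx_3+e(x_2,x_4).
$$

On the ball, $x_3^TA_3x_3=\max_{\|\xi\|\le1}\{2\xi^TA_3x_3-\xi^TA_3\xi\}$. A second use of the minimax theorem gives

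$$
\begin{aligned}
F(x_1)=\max\quad&e(x_2,x_4)-\xi^TA_3\xi-2s\\
\text{s.t.}\quad&\|x_2\|^2\le1,\quad\|x_4\|^2\le1,\quad\|\xi\|^2\le1,\\
&\|A_3\xi+c(x_2,x_4)\|^2\le s^2,\quad s\ge0.
\end{aligned}
$$

Add a large ball containing an optimal solution and apply Bienstock's theorem. Its output can be made feasible for the displayed program by projecting onto the three balls and increasing $s$. The objective changes by at most $\sqrt\delta$ times a number of polynomial bit size. Hence $F(x_1)$ can be evaluated to any precision in polynomial time.

The function $F$ is convex, and Lipschitz on bounded sets. The ellipsoid method minimizes such a function over a ball in polynomial time from an evaluation oracle [12, Theorem 4.3.13].

(ii) We begin with hardness. Consider whether given quadratic forms $\pi^TG_a\pi$, $1\le a\le J$, with $\|G_a\|\le1$, have a common zero in $\Delta_m$.

This problem is $\exists\mathbb R$-hard. Indeed, the proof of Theorem 3.1(i) with $r=1$ gives hard systems of quadratic inequalities in a ball. Add squared slack variables to these inequalities and to the ball constraint. Enclose the resulting bounded solution set in a simplex, and homogenize in barycentric coordinates.

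The problem is also NP-hard with an inverse polynomial gap. Let $E$ be the adjacency matrix of a graph on $m$ vertices, let $2\le\alpha\le m$, and let $\mathbf 1$ be the all-ones vector. The form with matrix $I+E-\mathbf 1\mathbf 1^T/\alpha$ vanishes somewhere on $\Delta_m$ if the graph has a stable set of size $\alpha$. Otherwise it is at least $m^{-2}$ on $\Delta_m$, by the Motzkin–Straus theorem [18].

Define the affine maps

$$
L_j(w)=\big(e_j-w,\ (G_1w)_j,\dots,(G_Jw)_j\big),\qquad 1\le j\le m,
$$

where $e_j$ is the $j$th unit vector. Let $\eta$ be the minimum of $\|\sum_j\pi_jL_j(w)\|$ over $\|w\|\le1$ and $\pi\in\Delta_m$. Since

$$
\sum_j\pi_jL_j(w)=(\pi-w,\ \pi^TG_1w,\dots,\pi^TG_Jw),
$$

we have $\eta=0$ exactly when a common zero exists. Moreover, $2\eta\ge\min_\pi\max_a|\pi^TG_a\pi|$.

Apply Theorem 2.2 to $f_j(w,\xi)=\xi^TL_j(w)$ with $\rho=2$. Let $H$ be the resulting bound on $\|h\|$, put $P=H^2+H+J+1$, and set

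$$
q=h+P\big(\|\xi\|^2+\|w\|^2+w_0^2+\|y\|^2-2\big).
$$

This payoff is convex by Theorem 2.2(ii) and a Schur complement argument.

Play in the order $\max_{(w,w_0)}\min_\xi\max_y\min_z$, over unit balls. The terms $P(\|y\|^2-1)$ and $P(\|w\|^2+w_0^2-1)$ are nonpositive. They do not change the maxima, because of Theorem 2.2(i) and the slack coordinate $w_0$. By the minimax theorem, the value is

$$
\max_{\|w\|\le1}\ \max_{\pi\in\Delta_m}\ \min_{\|\xi\|\le1}\Big\{P\|\xi\|^2+\xi^T\sum_j\pi_jL_j(w)\Big\}=-\frac{\eta^2}{4P}.
$$

Our choice of $P$ ensures that the unconstrained minimizer lies in the ball. Add a dummy first level, and further dummy levels if $k>5$. This proves $\forall\mathbb R$-hardness. For the graph instances, add half the gap to $q$, normalize and pad. This proves strong coNP-hardness.

For membership, we use a consequence of Helly's theorem [16]. If a jointly continuous family of convex functions on a compact convex subset of $\mathbb R^D$ has a compact index set, then some $D+1$ members have the same min-max value as the whole family.

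Apply this to the first minimization, retaining at most $n+1$ moves of the maximizer. Give the minimizer a separate next move for each retained history. These minimizations commute with the finite maximum, so they merge with the first one. Repeat the argument for the family indexed by a retained history and the next maximizing move. Each repetition increases the dimension from $D$ to at most $D+n(D+1)$.

We obtain a scenario tree of polynomial size whose convex program has value $p^*$. This program minimizes the largest payoff at a leaf, with one decision for each node. Conversely, every scenario tree has value at most $p^*$, since an optimal strategy supplies decisions for its nodes. We may therefore use a complete tree of a prescribed polynomial size.

Thus $p^*\ge0$ if and only if there are scenarios and a Karush–Kuhn–Tucker point of their convex program, in epigraph form, with nonnegative objective value. Slater's condition holds, so this is a valid existential formulation. For the gap problem, guess rounded scenarios and solve the convex program approximately. □

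*Remark 3.1* Consider finite horizon minimax control of a time-varying linear system with convex quadratic cost. Suppose that each control and each disturbance lies in a ball, and that the controller observes past disturbances. Horizon $T$ gives a convex MTRS with $k=2T$. Conversely, every such MTRS arises by storing the moves in the state. By Theorem 3.2, approximating the optimal cost is polynomial for horizon two and strongly coNP-hard for horizon three.

## 4 A method for approximating MTRS

In this section we work in exact real arithmetic. We access each quadratic only through products of its matrix with vectors.

### 4.1 Eliminating one level by deflation

The next lemma shows that deflating a bounded number of eigenvectors almost closes the duality gap, simultaneously for all choices of the earlier players. The use of mutually orthogonal directions to realize convex combinations goes back to lossless S-procedures such as [17]. Deflation and the final primal step are modeled on the treatment of the hard case in [19].

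**Lemma 4.1** *Fix $K$, $\rho$ and $\delta,\beta\in(0,1)$. Let $f_1,\dots,f_K$ be quadratics in $(x,y)\in\mathbb R^n$ with $\|f_j\|\le1$. With probability at least $1-\beta$, a randomized procedure constructs quadratics $g_{ab}$ such that*

$$
\Big|\min_{\|y\|\le1}\max_jf_j(x,y)-\min_a\max_bg_{ab}(x)\Big|\le c_\rho\delta\qquad\text{for all }\|x\|\le\rho,
$$

*where $c_\rho$ depends only on $\rho$. The number and the norms of the $g_{ab}$ are bounded independently of $n$ and of the $f_j$. The construction uses $O(\log 2n)$ products with the matrices of the $f_j$. Afterwards, a product with the matrix of any $g_{ab}$ uses $O(1)$ such products. There are $O(n)$ further operations per product.*

*Proof* Let $H_j$ be the $y$-block of the matrix of $f_j$. For $\pi\in\Delta_K$, write $f_\pi=\sum\pi_jf_j$ and $H_\pi=\sum\pi_jH_j$. Let $\mathcal N$ be a finite $\delta$-net of $\Delta_K$ in the $\ell_1$ norm.

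*Deflation.* Start with $U$ equal to the whole $y$-space. For $s=1,\dots,K+2$ and each $\pi\in\mathcal N$, find a unit vector $e_{s\pi}\in U$ that minimizes $e^TH_\pi e$ within $\delta$. Then replace $U$ by

$$
U\cap\{e_{s\pi},H_1e_{s\pi},\dots,H_Ke_{s\pi}\}^\perp.
$$

Stop early if $U=\{0\}$. The power method with a random start finds each vector in $O(\log 2n)$ steps, with any prescribed constant failure probability [15].

The selected vectors are orthonormal and mutually $H_j$-orthogonal for every $j$. From now on, $U$ denotes the final subspace. The dimension of $U^\perp$ is bounded.

Let $V(x)=\min_{\|y\|\le1}\max_jf_j(x,y)$. For $w\in U^\perp$ with $\|w\|\le1$, define

$$
D(x,w,\pi)=\min\{f_\pi(x,y):y\in w+U,\ \|y\|\le1\}.
$$

*Primal step.* We claim that

$$
V(x)\le\max_{\pi\in\Delta_K}D(x,w,\pi)+3\delta. \tag{4.1}
$$

By the minimax theorem, there is a random vector $Y\in w+U$, with $\|Y\|\le1$, such that $\mathbb Ef_j(x,Y)\le\max_\pi D(x,w,\pi)$ for every $j$. Let $\bar y$ be its mean. If $Y$ is constant, the claim follows. Otherwise, write its covariance as $\tau Z$, where $0<\tau\le1$ and $\operatorname{tr}Z=1$. The range of $Z$ lies in $U$, so the deflation did not stop early.

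For each $s$ and each $\pi'\in\Delta_K$, a nearest $\pi\in\mathcal N$ satisfies

$$
e_{s\pi}^TH_{\pi'}e_{s\pi}\le\operatorname{tr}(H_{\pi'}Z)+3\delta.
$$

The minimax theorem for matrix games therefore gives convex weights $\alpha_{s\pi}$ such that the unit vector $d_s=\sum_\pi\sqrt{\alpha_{s\pi}}\,e_{s\pi}$ satisfies

$$
d_s^TH_jd_s\le\operatorname{tr}(H_jZ)+3\delta,\qquad 1\le j\le K.
$$

By orthogonality, every unit vector in the span of $d_1,\dots,d_{K+2}$ satisfies the same inequalities. Choose one, $d$, that is orthogonal to $\bar y$ and to the $K$ gradients $\nabla_yf_j(x,\bar y)$. Then $y=\bar y+\sqrt\tau\,d$ satisfies

$$
\|y\|^2=\mathbb E\|Y\|^2\le1,\qquad f_j(x,y)\le\mathbb Ef_j(x,Y)+3\delta.
$$

This proves (4.1).

*Discretization.* In the error estimates below, constants depend only on $\rho$. Choose a grid $\mathcal W$ of bounded size in the unit ball of $U^\perp$, so that rounding toward zero moves each point by at most $\delta$. Rounding the $U^\perp$-component of a minimizer for $V(x)$ preserves feasibility. Together with (4.1), this gives

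$$
V(x)=\min_{w\in\mathcal W}\max_{\pi\in\mathcal N}D(x,w,\pi)+O(\delta). \tag{4.2}
$$

If $U=\{0\}$, each $D$ is already a quadratic in $x$.

Otherwise, fix $w$ and $\pi$. Let $H$ be the compression of $H_\pi$ to $U$, and let $b(x)$ be the projection of $\frac12\nabla_yf_\pi(x,w)$ onto $U$. Put $\mu_0=\max\{0,-\lambda_{\min}(H)\}$. Duality for the TRS gives

$$
D(x,w,\pi)=\sup_{\mu>\mu_0}\big\{f_\pi(x,w)-\mu(1-\|w\|^2)-b(x)^T(H+\mu I)^{-1}b(x)\big\}. \tag{4.3}
$$

When $\|w\|=1$, the formula follows by letting $\mu\to\infty$.

One more eigenvalue estimate yields $\mu_1\in[\mu_0+\delta,\mu_0+2\delta]$. Restrict $\mu$ to the grid $\mu_1+i\delta$, $0\le i\le\lceil\delta^{-2}\rceil$. The last term in (4.3), including its sign, is nondecreasing in $\mu$. Rounding $\mu$ up to the grid therefore loses at most $2\delta$. Replacing a larger $\mu$ by the last grid point loses at most $\delta\|b(x)\|^2=O(\delta)$.

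On the grid, the spectrum of $H+\mu I$ lies in $[\delta,O(1/\delta)]$. Its inverse can be approximated within $\delta$ by a polynomial in $H$ whose degree depends only on $\delta$. After this replacement, the expressions in (4.3) are the required quadratics, with $a=w$ and $b=(\pi,\mu)$. A product with any of their matrices involves boundedly many products with the original matrices and projections onto $U$. □

### 4.2 The algorithm

Call a finite expression built from quadratics by minima and maxima a *min-max expression*. By distributivity, both such an expression and its negative can be written as a minimum of maxima.

**Flowchart for the elimination algorithm**

- Start with the expression $q$.
- For $i=k,k-1,\dots,1$:
  1. If level $i$ maximizes, negate the expression.
  2. Write it as a minimum of maxima, and interchange $\min_{\|x_i\|\le1}$ with the outer minimum.
  3. After scaling, apply Lemma 4.1 to each maximum, with error at most $\epsilon/k$ in the original scale.
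  4. Undo any negation made in Step 1.
- Evaluate the resulting expression, whose entries are constants.

**Theorem 4.1** *For each $k$ and $\epsilon>0$ there is a constant $C(k,\epsilon)$ with the following property. For any MTRS in $n\ge2$ variables with $\|q\|\le1$, the algorithm returns a number within $\epsilon$ of $p^*$ with probability at least $0.99$. It uses at most $C(k,\epsilon)\log n$ products with the matrix of $q$, and at most $C(k,\epsilon)\,n\log n$ further operations.*

*Proof* Use $\rho=k$ in Lemma 4.1. By induction, the number and norms of the quadratics at each level are bounded in terms of $k$ and $\epsilon$. So is the number of products with the matrix of $q$ needed to apply any of their matrices. The lemma is invoked boundedly many times, so its failure probabilities can be made to sum to at most $0.01$. The construction costs add, which gives a single factor $\log n$. Minimization and maximization do not increase uniform errors, so the final error is at most $\epsilon$. □

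*Remark 4.1* Our bound on $C(k,\epsilon)$ is an iterated exponential, so Theorem 4.1 is a complexity result rather than a practical method. For $k\ge3$, Theorem 3.1 excludes a randomized algorithm running in time polynomial in the input size and $1/\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Conclusion

Two trust region levels are simple enough to be evaluated in polynomial time, yet rich enough to encode any finite list of quadratic constraints. Together, these facts place the $k$-level problem exactly at level $k-2$ of the real hierarchy, and its gap version at level $k-2$ of the polynomial hierarchy. Convexity of the payoff delays the hardness of approximation until the fifth level, after which the complexity does not grow for fixed $k$. At fixed accuracy, every fixed number of levels can be handled with logarithmically many matrix-vector products. We have not determined the exact complexity for convex payoffs with $k=3,4$, or the best dependence on $\epsilon$ in Theorem 4.1.

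## Appendix: Proof of Lemma 3.1

The use of an effective Łojasiewicz inequality to bound quantifiers follows [21].

We need the following bound for quantifier elimination [2, Theorem 14.16]. Consider a formula in $\nu\ge2$ variables with a fixed number of quantifier blocks. Suppose that its integer polynomials have degree at most $d\ge2$ and coefficient bit size at most $\beta$. Then it has a quantifier-free equivalent with degrees at most $d^{\nu^{O(1)}}$ and bit sizes at most $\beta d^{\nu^{O(1)}}$. Below, "poly" denotes a polynomial in the input size, which may depend on $r$.

*Proof of Lemma 3.1* By introducing auxiliary variables, an innermost existential block and its formula can be put in the form $\exists x_r\,[P=0]$, where $P$ is an integer polynomial of degree at most four [7]. For even $r$, apply this to the negation of the given sentence. In both cases, the instance is a yes-instance exactly when $\Phi_0$ is false, where

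$$
\Phi_r=[P(x_1,\dots,x_r)=0],\qquad\Phi_{i-1}=\neg\,\exists x_i\,\Phi_i.
$$

Write $w_i=(\xi_i,\eta_i,\tau_i)$, with $\eta_i,\tau_i$ scalar, and let $\tau_0$ be an additional scalar. Define

$$
\begin{aligned}
G_r&=\big[(\eta_1\cdots\eta_r)^4P(\xi_1/\eta_1,\dots,\xi_r/\eta_r)\big]^2,\\
G_{i-1}&=\max_{\|w_i\|\le1}\tau_i^2\big[\tau_{i-1}^2(\eta_i\tau_i)^{N_i}-G_i\big].
\end{aligned} \tag{A.1}
$$

The exponents $N_i\ge2$ are powers of two, to be chosen in the order $N_r,\dots,N_1$. The function $G_r$ is a polynomial. Each $G_i$ is continuous, nonnegative, nondecreasing in $\tau_i^2$, and independent of $\tau_0,\dots,\tau_{i-1}$. The map $t\mapsto\tau_i^2(c-t)$ is nonincreasing, so it interchanges inner minima and maxima. Consequently, each $G_i$ is the value of an alternating game with a polynomial payoff.

We claim that, with suitable $N_i\le2^{\mathrm{poly}}$, the following holds whenever $\eta_1\cdots\eta_i\ne0$:

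$$
\Phi_i(\xi_1/\eta_1,\dots,\xi_i/\eta_i)\iff G_i=0\text{ for some }\tau_i\ne0. \tag{A.2}
$$

This is clear for $i=r$. Assume it for $i$, and fix the outer variables. Every $x_i$ equals $\xi_i/\eta_i$ for some $(\xi_i,\eta_i)$ of norm $1/2$, and $|\tau_i|$ can be decreased in (A.2). Hence $\Phi_{i-1}$ is false exactly when $G_i$ vanishes at a point of the unit ball with $\eta_i\tau_i\ne0$. In that case, $G_{i-1}>0$ for every $\tau_{i-1}\ne0$.

Suppose instead that $\Phi_{i-1}$ is true. The function

$$
\psi(s)=\min\{G_i:\|w_i\|\le1,\ |\eta_i\tau_i|\ge s\},\qquad0<s\le\tfrac12,
$$

is then positive, bounded and nondecreasing. Apply quantifier elimination to its graph, keeping the outer variables free. The resulting degrees are at most $2^{\mathrm{poly}}$, and we take $N_i$ to be such a bound.

After the outer variables are substituted, the graph has empty interior. Each of its points is therefore a zero of one of finitely many nonzero polynomials $p(s,t)$ of degree at most $N_i$. Since $\psi>0$, we may divide out powers of $t$ and assume that $p(s,0)\not\equiv0$. For small $s$ and a polynomial vanishing at $(s,\psi(s))$,

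$$
c_1s^{N_i}\le|p(s,0)|=|p(s,0)-p(s,\psi(s))|\le c_2\psi(s).
$$

The positive constants may depend on the outer variables. By monotonicity, $\psi(s)\ge cs^{N_i}$ on all of $(0,\frac12]$ for some $c>0$. Thus $G_{i-1}=0$ whenever $\tau_{i-1}^2\le c$. This proves (A.2).

The zero set of $G_0$ in $[0,1]$ is an interval $[0,\tau^*]$, and $\tau^*>0$ exactly when $\Phi_0$ is true. By quantifier elimination, $\tau^*$ is a root of a nonzero integer polynomial with coefficient bit size $2^{\mathrm{poly}}$. Cauchy's root bound gives an integer $L\le\mathrm{poly}$ such that $\tau^*>0$ implies $\tau^*>\theta:=2^{-2^L}$. The same argument gives $L'\le\mathrm{poly}$ such that $G_0(\theta)>0$ implies $G_0(\theta)>\theta':=2^{-2^{L'}}$.

It follows that $\theta'-G_0(\theta)$ is negative when $\Phi_0$ is false and positive when it is true. This number is the value of an alternating game in which the minimizer starts. Its payoff $\Psi$ is obtained by deleting the maximization operators from (A.1).

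Compute $G_r$ term by term, and compute $\theta$, $\theta'$ and $(\eta_i\tau_i)^{N_i}$ by repeated squaring of numbers of modulus at most one. The resulting program has polynomial length. On the unit balls, its intermediate values are bounded by an explicit integer of polynomial bit size. □
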